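# How Much Can Adaptive Design Gain under Temporal Interference? A Sharp Bound for Chains with Bounded Displacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a platform that must learn, from one run of its system, which of two policies sells more in steady state. Glynn, Johari and Rasouli model the policies as unknown finite Markov chains and find the best adaptive design for nonparametric maximum likelihood estimation. They also show that *cooperative exploration*, in which each chain steers the system toward states that are informative about the other, can lower the variance by an unbounded factor.

We bound this gain when both chains have *bounded displacement*: every event adds between zero and one expected sale in the long run. With two events per sale and a vanishing time step, a difference of sample averages over two long blocks is within a factor **27/25** of the local asymptotic minimax risk in their nonparametric model. The block lengths are proportional to the square roots of the sales rates. The comparison covers all adaptive designs and estimators, even those with a simulator, and the constant is sharp under bounded displacement.

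The bound applies to Markovian marketplaces of any size with substitutable products. For reversible ones the sharp constant is $(6+2\sqrt3)/9\approx1.052$. We also find the sharp constant for any integer number $m\ge2$ of events per sale, and show that complementary demand can make the gain exponential in the inventory size.

## 1 Introduction

Consider a platform that must learn, from one run of its system, which of two policies sells more in steady state. A simple experiment runs each policy for a long block of time and compares average sales. Glynn, Johari and Rasouli [7] propose instead to track the state, estimate both transition matrices, and choose a policy at every step by solving a convex program. In an example with two opposite cycles, their approach beats separate runs by a factor that grows with the number of states.

This leaves two questions. Can another design or estimator improve substantially on theirs? And how much does their design gain in the inventory systems that help motivate it? We answer both for a class of chains that includes standard inventory models. Throughout, we keep the nonparametric model of [7] and let the horizon grow with the chains fixed (Section 2).

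In Section 3 we place the optimal variance $V^*$ of [7] between two benchmarks. The first, $V_{\rm sim}$, bounds the local risk of every procedure from below, even if the experimenter can set the state at will. The second, $V_{\rm blk}$, is the variance of sample averages over two blocks with lengths proportional to the square roots of the sales rates.

Section 4 contains the main result. Assume that every event adds between zero and one expected sale, and that there are at most two events per sale. If $\delta$ is the largest probability of an event in one time step, then

$$V_{\rm sim}\;\le\;V^*\;\le\;V_{\rm blk}\;\le\;\frac{27}{25(1-\delta)}\,V_{\rm sim}.$$

When a continuous-time system is finely discretized, $\delta$ tends to zero. Adaptive design, efficient estimation and a simulator together then save at most $2/27\approx7.4\%$ of the length of the experiment. The bound does not depend on the number of states, the mixing times, or how different the two chains are. Each of the ratios $V_{\rm blk}/V^*$ and $V^*/V_{\rm sim}$ can approach $27/25$.

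In Section 5 we verify these assumptions for marketplaces with substitutable products. We also treat serial supply lines, which have more events per sale. Section 6 discusses the restrictions. Appendix A gives an exponential gain in a one-product market with complementary demand.

**Related work.** The closest work is [7], whose example bounds the possible gain from below. We know of no earlier sharp upper bound on that gain for a class of inventory systems.

Markov models of marketplace experiments are studied in [3, 8, 9, 11]. The Cramér–Rao bounds of [3, 9] show that unbiased estimation under Bernoulli randomization can have exponentially large variance. Those bounds concern a given design. Li et al. [11] analyze sample averages under long switchback intervals in a single queue, and obtain better estimators by using its service structure. Our comparison ranges over all designs but gives the experimenter no such structural knowledge.

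Several of our tools are known. The benchmark $V_{\rm sim}$ is Neyman allocation over state–chain pairs. Its proof uses a submodel in which all actions are equally informative, as Armstrong [1] does for independent units. Inequality (2) is a state-by-state form of the Cauchy–Schwarz bounds known in physics as the kinetic and clock uncertainty relations [2, 4, 13]. Our couplings follow familiar sample path arguments for substitution and for monotone event systems [6, 12], and bounding moments by a polynomial is classical [10]. Our contribution is to reduce the value of experimental design to a moment problem, solve that problem, and realize its extremal laws by pairs of chains.

## 2 Preliminaries

We use the model of [7], with rewards attached to changes of state.

**Two Markov chains.** The matrices $P(1),P(2)$ are irreducible transition matrices on a finite set $S$. Their stationary distributions are $\pi(1),\pi(2)$.

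**Events.** An *event* of chain $\ell$ is a transition $x\to y$ with $y\ne x$ and $P(\ell,x,y)>0$. Put $q(\ell,x)=1-P(\ell,x,x)$ and $\delta=\max_{\ell,x}q(\ell,x)$. We assume $\delta<1$, so both chains are aperiodic.

**Rewards.** A transition earns a known reward $R(x,y)$, with $R(x,x)=0$. In our applications $R$ is the indicator of a sale. Let $r(\ell,x)=\sum_yP(\ell,x,y)R(x,y)$ and $\alpha(\ell)=\pi(\ell)r(\ell)$. We assume $\alpha(\ell)>0$. The treatment effect is $\alpha=\alpha(2)-\alpha(1)$.

**The value of an event.** Let $g(\ell)$ solve Poisson's equation $(I-P(\ell))g(\ell)=r(\ell)-\alpha(\ell)\mathbf 1$. Then $g(\ell,y)-g(\ell,x)$ is the limiting difference in expected total reward between starting at $y$ and starting at $x$. Define

$$D(\ell,x,y)=R(x,y)+g(\ell,y)-g(\ell,x).$$

For a sale, $D$ is one minus the expected number of later sales it displaces. Poisson's equation gives the first identity below, and the second defines the conditional variance used in [7]:

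$$\sum_yP(\ell,x,y)D(\ell,x,y)=\alpha(\ell),\qquad \sigma^2(\ell,x)=\sum_yP(\ell,x,y)D(\ell,x,y)^2-\alpha(\ell)^2. \tag{1}$$

Since $D(\ell,x,x)=0$, the Cauchy–Schwarz inequality gives

$$\alpha(\ell)^2\le q(\ell,x)\sum_yP(\ell,x,y)D(\ell,x,y)^2. \tag{2}$$

In particular, $\sigma(\ell,x)>0$.

**The time step.** Replacing $P$ by $I+\eta(P-I)$, with $0<\eta\le1$, multiplies $q$ and $\alpha(\ell)$ by $\eta$. It leaves $\pi$, $g$ and $D$ unchanged. We call this *slowing* the chain. A continuous-time system with generators $Q(\ell)$ is represented by $P(\ell)=I+hQ(\ell)$, and $\delta\to0$ as $h\to0$.

**The optimal adaptive variance.** Let $\mathcal K$ be the set of probability vectors $\kappa$ on $\{1,2\}\times S$ such that $\sum_\ell\kappa(\ell,y)=\sum_{\ell,x}\kappa(\ell,x)P(\ell,x,y)$ for every $y$. Define

$$V^*=\min_{\kappa\in\mathcal K}\sum_{\ell,x}\frac{\pi^2(\ell,x)\sigma^2(\ell,x)}{\kappa(\ell,x)}.$$

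When all $\sigma(\ell,x)$ are positive, the maximum likelihood estimator under the design OnlineETI satisfies $\sqrt n(\hat\alpha_n-\alpha)\Rightarrow N(0,V^*)$ [7, Theorems 8, 12 and 13].

**Local risk.** For $0<\varepsilon<1$, let $\mathcal N_\varepsilon$ consist of the pairs of transition matrices $P'$ with $|P'-P|\le\varepsilon P$ entrywise. A *procedure* specifies a design and an estimator for each horizon $n$. Its local risk at $P$ is

$$\mathcal R=\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \sup_{P'\in\mathcal N_\varepsilon}n\,E_{P'}\{(\hat\alpha_n-\alpha(P'))^2\}.$$

## 3 Simulator Designs and Block Designs

This section sets up the two benchmarks. Both propositions follow from standard arguments, given in Appendix B.

**Definition 1.** At each of $n$ steps, a *simulator design* chooses any pair $(\ell,x)$ and observes a fresh draw from $P(\ell,x,\cdot)$. The choice may depend on the past and on auxiliary randomness.

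A design for a single run is the special case in which $x$ is always the previous draw.

**Proposition 2.** *Every simulator design, with every estimator, satisfies*

$$\mathcal R\ \ge\ V_{\rm sim}:=\Big(\sum_{\ell,x}\pi(\ell,x)\sigma(\ell,x)\Big)^2.$$

**Definition 3.** Let $t_1,t_2>0$ sum to one. A *block design with split $t$* is a deterministic schedule for a single run that switches $o(\sqrt n)$ times and uses chain $\ell$ for $t_\ell n+o(n)$ steps. Its estimator is the difference of the two sample average rewards.

A block design never observes the state, and a single switch suffices.

**Proposition 4.** *A block design with split $t$ has*

$$\mathcal R=V_{\rm blk}(t):=\sum_\ell\frac1{t_\ell}\sum_x\pi(\ell,x)\sigma^2(\ell,x).$$

For every $t$ we have

$$V_{\rm sim}\le V^*\le V_{\rm blk}(t). \tag{3}$$

The first inequality is Cauchy–Schwarz. The second follows by taking $\kappa(\ell,x)=t_\ell\pi(\ell,x)$.

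From now on, write

$$a=\sqrt{\alpha(1)}+\sqrt{\alpha(2)},\qquad t^\circ_\ell=\sqrt{\alpha(\ell)}/a,\qquad V_{\rm blk}=V_{\rm blk}(t^\circ).$$

## 4 Bounded Displacement: A Sharp Limit on the Gain from Design

We first bound the gap between the two ends of (3), and then show that the bound cannot be lowered.

### 4.1 The Bound

**Definition 5.** Let $m\ge2$. Chain $\ell$ has *bounded displacement with $m$ events per sale* if

1. $0\le D(\ell,x,y)\le1$ for every event $x\to y$; and
2. $\sum_x\pi(\ell,x)q(\ell,x)\le m\,\alpha(\ell)$.

Let $k\ge2$ be the real number with $k(k-1)=m$, and define

$$C(m)=\frac{(k+1)^3}{(2k+1)^2}.$$

Thus $C(2)=27/25$, $C(6)=64/49$, and $C(m)\sim\sqrt m/4$ as $m\to\infty$.

**Theorem 6.** *If both chains have bounded displacement with $m$ events per sale, then*

$$V_{\rm blk}\le\frac{C(m)}{1-\delta}\,V_{\rm sim}.$$

*Consequently every procedure, with or without a simulator, has $\mathcal R\ge(1-\delta)V_{\rm blk}/C(m)$.*

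The proof is in Appendix C. The gain from a simulator is governed by the variation of $\sigma$ across states. Condition 1 bounds $\sigma$ from above. By (2), $\sigma$ can be small only in states that are left quickly, and condition 2 limits the time spent in such states. After normalization, these facts give the moment problem

$$\text{maximize }\ \frac{E\{Z^2\}}{(E\{Z\})^2}\qquad\text{subject to }\ 0<Z\le1,\quad E\{Z^{-2}\}\le m. \tag{4}$$

Its value is $C(m)$.

**Remark 7.** The split $t^\circ$ depends on the two sales rates. An even split needs no prior knowledge, and it satisfies $V_{\rm blk}(\frac12,\frac12)\le2\max_\ell t^\circ_\ell\cdot V_{\rm blk}$. If $m=2$ and neither sales rate exceeds the other by more than 10%, the even split is therefore within a factor $1.11/(1-\delta)$ of every procedure.

### 4.2 Sharpness

Either inequality in (3) can account for the whole factor.

**Theorem 8.** *Let $m\ge2$ be an integer and let $\varepsilon>0$. Among pairs of chains that have bounded displacement with $m$ events per sale and $\delta<\varepsilon$:*

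1. *some pair has $V^*=V_{\rm sim}$ and $\min_tV_{\rm blk}(t)\ge(C(m)-\varepsilon)V^*$;*
2. *some pair has $V^*=V_{\rm blk}$ and $V^*\ge(C(m)-\varepsilon)V_{\rm sim}$.*

*For $m=2$, six states suffice.*

The construction, in Appendix C, borrows the opposite cycles of [7]. We choose their holding times to reproduce the extremal law in (4).

## 5 Marketplaces and Supply Lines

Definition 5 involves the solution of Poisson's equation. We now give sufficient conditions that can be read from the transition probabilities. The proofs are in Appendix D.

### 5.1 Substitutable Products

Let $S=\prod_{i=1}^d\{0,\dots,N_i\}$, where $x_i$ counts the units of product $i$ that are booked or awaiting replenishment. There are two kinds of events:

- A *sale* $x\to x+e_i$ has probability $\lambda_i(x)$ and reward 1.
- A *return* $x\to x-e_i$ has probability $\tau_i(x)$ and reward 0.

Moves that would leave $S$ have probability zero. Put $\Lambda=\sum_i\lambda_i$ and $T=\sum_i\tau_i$.

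**Definition 9.** An irreducible chain of this form is a *substitutable marketplace* if, whenever $x$ and $y=x+e_i$ lie in $S$,

$$\Lambda(y)\le\Lambda(x),\qquad \lambda_j(y)\ge\lambda_j(x)\ \text{ for all } j\ne i, \tag{5}$$

$$T(y)\ge T(x),\qquad \tau_j(y)\le\tau_j(x)\ \text{ for all } j\ne i. \tag{6}$$

Condition (5) says that removing a unit may divert demand to other products but cannot raise total demand. It holds when each customer takes the first available product on a random preference list drawn independently of the state. This covers logit choice among listings and matching by fixed priority lists. Condition (6) holds whenever each $\tau_i$ is a nondecreasing function of $x_i$ alone. For $d=1$, the definition includes the inventory chain of [9].

**Theorem 10.** *A substitutable marketplace has bounded displacement with two events per sale. Hence any two substitutable marketplaces on $S$ satisfy*

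$$V_{\rm blk}\le\frac{27}{25(1-\delta)}\,V_{\rm sim}.$$

**Theorem 11.** *If both chains are reversible substitutable marketplaces, then*

$$V_{\rm blk}\le\frac{C_0}{1-\delta}\,V_{\rm sim},\qquad C_0=\frac{6+2\sqrt3}{9}=1.0515\ldots$$

*There are such pairs, with one unit of one product, for which $\min_tV_{\rm blk}(t)/V^*\to C_0$ as $\delta\to0$.*

Every one-product marketplace is reversible. So in the limit $\delta\to0$, no such marketplace with monotone rates allows a larger gain than a single listing can.

### 5.2 Serial Supply Lines

A *serial line* has $m\ge2$ stations separated by $m-1$ finite buffers with contents $x_1,\dots,x_{m-1}$. At most one station acts in each step. Station $i$ moves a unit from buffer $i-1$ to buffer $i$ with probability $\mu_i(x_{i-1},x_i)$. This probability is nondecreasing in $x_{i-1}$, nonincreasing in $x_i$, and zero when the move is infeasible.

Station 1 draws on an unlimited supply, and station $m$ delivers to customers; their missing arguments are omitted. A move of station $m$ is a sale and earns 1. Other moves earn 0.

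**Proposition 12.** *An irreducible serial line with $m$ stations has bounded displacement with $m$ events per sale. Theorem 6 therefore applies to any two such lines on the same state space.*

## 6 Conclusion

The large gains from cooperative exploration found in [7] cannot occur when the outcome is the number of sales in a finely discretized substitutable marketplace. We end with the limits of this statement.

First, the outcome and the dynamics matter. Revenue with unequal prices need not have bounded displacement, and neither need ridesharing with relocating drivers. Appendix A shows that the gain can be exponential when (5) fails for just one chain.

Second, the lower bound is asymptotic and concerns the time-homogeneous nonparametric model of [7]. Known service rates, or parameters shared across states or chains, can permit better estimators [11]. Knowledge of substitution alone does not help when the inequalities (5)–(6) are strict, apart from those comparing two zeros. In that case $\mathcal N_\varepsilon$ contains only substitutable marketplaces for small $\varepsilon$.

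Finally, $27/25$ is sharp under Definition 5, and $C_0$ is sharp for reversible substitutable marketplaces. For all substitutable marketplaces, we have shown only that the best constant as $\delta\to0$ lies in $[C_0,\,27/25]$. We also do not claim that $C(m)$ is sharp for serial lines.

## A An Example: Complementary Demand

Take one product, $S=\{0,\dots,2N\}$ with $N\ge1$, and $0<h\le1/12$. Under both chains, a return has probability $2h$ in every state $x\ge1$. The sale probabilities are as follows.

| | $x<N$ | $N\le x<2N$ |
|---|---|---|
| Chain 1 | $h$ | $4h$ |
| Chain 2 | $4h$ | $h$ |

Chain 2 is substitutable. Under chain 1 popularity attracts demand, as in the conformity example of [11], so (5) fails. We show that for every split $t$,

$$\frac{V_{\rm blk}(t)}{V^*}\ \ge\ \frac{2^{N+2}-3}{9600\,(2N+1)^2}. \tag{7}$$

The mechanism is that of umbrella sampling in simulation: chain 2 carries the system across a bottleneck of chain 1.

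Fix either chain and drop $\ell$ from the notation, so that $\alpha$ here denotes its sales rate. Let $F(x)=\pi(x)\lambda(x)=2h\pi(x+1)$ for $x<2N$, and let $G(x)=\sum_{y\le x}\pi(y)$. Then $\alpha=\sum_xF(x)=2h(1-\pi(0))$.

Multiply the first identity in (1) by $\pi$ and sum over the states up to $x$. Since $D(y,y+1)+D(y+1,y)=1$, we obtain

$$F(x)D(x,x+1)=\alpha G(x)-\sum_{y<x}F(y),\qquad F(x)D(x+1,x)=\sum_{y\le x}F(y)-\alpha G(x). \tag{8}$$

Both right sides are at most $\alpha\le2h$ in absolute value. Every event has probability at least $h$, so

$$\pi^2(x)\sigma^2(x)\le\sum_{y=x\pm1,\ y\in S}\frac{(\pi(x)P(x,y)D(x,y))^2}{P(x,y)}\le8h.$$

In each state $x<2N$, choose the chain with sale probability $h$ with probability $2/3$, and the other chain otherwise. In state $2N$, choose evenly. Sales and returns then both have probability $2h$ wherever they are feasible, so the stationary distribution is uniform. This gives $\kappa\in\mathcal K$ with every entry at least $1/(3(2N+1))$. Hence $V^*\le48(2N+1)^2h$.

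For chain 1, $\pi(x)=2^{|x-N|}/W$ with $W=2^{N+2}-3$. Thus $\pi(0)\ge1/4$, $1-G(N)\ge2/5$ and $F(N)=4h/W$. By (8),

$$F(N)D(N,N+1)=2h\,\pi(0)(1-G(N))\ge h/5.$$

Since $\delta\le1/2$, (1) and (2) give

$$V_{\rm blk}(t)\ge\pi(N)\sigma^2(N)\ge\tfrac12F(N)D(N,N+1)^2\ge hW/200.$$

This proves (7).

## B Proofs: Section 3

**Proof of Proposition 2.** Define

$$\xi(\ell,x,y)=(-1)^\ell\,\frac{D(\ell,x,y)-\alpha(\ell)}{\sigma(\ell,x)},\qquad P_\theta(\ell,x,y)=P(\ell,x,y)\big(1+\theta\,\xi(\ell,x,y)\big).$$

By (1), $\xi$ has mean zero and variance one under each row of $P$. Let $L=\max|\xi|$, fix $\varepsilon$, and take $0<\rho\le\varepsilon/L$. Then $P_\theta\in\mathcal N_\varepsilon$ for $|\theta|\le\rho$.

Again by (1),

$$\sum_yP_\theta(\ell,x,y)D(\ell,x,y)=\alpha(\ell)+(-1)^\ell\theta\,\sigma(\ell,x).$$

Average this over the stationary distribution $\pi_\theta(\ell)$ of $P_\theta(\ell)$. The terms in $g$ cancel, so the left side becomes the average reward of $P_\theta(\ell)$. The treatment effect under $P_\theta$ is therefore

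$$\psi(\theta)=\alpha+\theta\sum_{\ell,x}\pi_\theta(\ell,x)\sigma(\ell,x).$$

This function is smooth, and $\psi'(0)^2=V_{\rm sim}$.

Condition on the auxiliary randomness, so that the design and estimator are deterministic. The likelihood is a product of $n$ entries of $P_\theta$. Its score is a sum of martingale differences, each with conditional variance

$$\sum_y\frac{P(\ell,x,y)\,\xi(\ell,x,y)^2}{1+\theta\,\xi(\ell,x,y)}\le\frac1{1-L\rho}.$$

So for every design the Fisher information satisfies $I_n(\theta)\le n/(1-L\rho)$.

Let $w$ be a continuously differentiable density on $[-\rho,\rho]$ that vanishes at the endpoints and has $J=\int(w')^2/w<\infty$. The van Trees inequality [5] states that

$$\int E_\theta\{(\hat\alpha_n-\psi(\theta))^2\}\,w(\theta)\,d\theta\ \ge\ \frac{(\int\psi'w)^2}{\int I_nw+J}.$$

Insert the bound on $I_n$ and average over the auxiliary randomness. Multiply by $n$, let $n\to\infty$, and then let $\rho\to0$. The resulting lower bound is $V_{\rm sim}$ for every $\varepsilon$. ∎

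**Proof of Proposition 4.** Suppose there are $b=o(\sqrt n)$ blocks, and chain $\ell$ runs for $n_\ell$ steps. Let $A_j$ be the chain used at step $j$. When $A_j=\ell$,

$$R(X_j,X_{j+1})-\alpha(\ell)=\big[D(\ell,X_j,X_{j+1})-\alpha(\ell)\big]+g(\ell,X_j)-g(\ell,X_{j+1}).$$

The terms in $g$ telescope within each block. They contribute $O(b/n)=o(n^{-1/2})$ to the estimation error.

The bracketed terms are martingale differences. Their contribution to the error has second moment

$$\sum_\ell n_\ell^{-2}\sum_{j:A_j=\ell}E\{\sigma^2(\ell,X_j)\}.$$

Apply Poisson's equation for the function $\sigma^2(\ell,\cdot)$ and telescope again. The inner sum equals $n_\ell\sum_x\pi(\ell,x)\sigma^2(\ell,x)+O(b)$. Hence $n$ times the mean squared error tends to $V_{\rm blk}(t)$.

Stationary distributions and centered solutions of Poisson's equation are continuous on the compact set $\mathcal N_\varepsilon$. The convergence is therefore uniform there, with a continuous limit. Letting $\varepsilon\to0$ completes the proof. ∎

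## C Proofs: Section 4

**Proof of Theorem 6.** Define $z(\ell,x)>0$ by

$$z(\ell,x)^2=\frac1{\alpha(\ell)}\sum_yP(\ell,x,y)D(\ell,x,y)^2.$$

Condition 1 gives $D^2\le D$ on every possible transition, so $z\le1$ by (1). Inequality (2) gives $z^{-2}\le q/\alpha(\ell)$. It also gives $\alpha(\ell)^2\le\delta\,\alpha(\ell)z^2$, and hence

$$(1-\delta)\,\alpha(\ell)z^2\le\sigma^2\le\alpha(\ell)z^2.$$

Draw $(\ell,x)$ with probability $t^\circ_\ell\pi(\ell,x)$, and set $Z=z(\ell,x)$. Then $0<Z\le1$, and condition 2 gives $E\{Z^{-2}\}\le m$. Since $\sqrt{\alpha(\ell)}=a\,t^\circ_\ell$, we have

$$V_{\rm blk}\le a^2E\{Z^2\},\qquad V_{\rm sim}\ge(1-\delta)\,a^2(E\{Z\})^2. \tag{9}$$

It remains to bound the ratio in (4). For $0<z\le1$,

$$0\ \ge\ (z-1)(kz-1)^2\big((2k+1)z+1\big)=k^2(2k+1)z^4-2k(k+1)^2z^3+(3k^2+2k+1)z^2-1.$$

Divide by $z^2$, substitute $Z$, and take expectations. Using $E\{Z^{-2}\}\le k^2-k$, we find

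$$k^2(2k+1)E\{Z^2\}\ \le\ 2k(k+1)^2E\{Z\}-(k+1)(2k+1)\ \le\ \frac{k^2(k+1)^3}{2k+1}(E\{Z\})^2.$$

The last step is the inequality $2u-v\le u^2/v$, valid for $v>0$. Thus $E\{Z^2\}\le C(m)(E\{Z\})^2$, and (9) proves the first claim. The second follows from Proposition 2. ∎

**Proof of Theorem 8.** Let $S=\mathbb Z/(mN)$. Give the edge from $j$ to $j+1$ a weight $d_j\in(0,1]$, with $\sum_jd_j=N$. For $0<h<\min_jd_j$, set

$$P(1,j,j+1)=P(2,j+1,j)=h/d_j,$$

and put the remaining probability on self-loops. An event earns 1 if it leaves a state divisible by $m$, and 0 otherwise.

Under either chain, a lap takes $N/h$ steps on average. It contains $mN$ events and earns $N$. So $\alpha(\ell)=h$, condition 2 holds, and $\pi(1,j)=\pi(2,j+1)=d_j/N$.

Each chain has one event from each state, so (1) shows that the event across edge $j$ has $D=d_j$. Thus condition 1 holds, and

$$\sigma^2(1,j)=\sigma^2(2,j+1)=hd_j-h^2.$$

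Let $\kappa$ be the probability vector proportional to $\pi(\ell,x)\sigma(\ell,x)$. Then $\kappa(1,j)=\kappa(2,j+1)$, so the two flows across each edge cancel. Hence $\kappa\in\mathcal K$ and $V^*=V_{\rm sim}$. By symmetry, $V_{\rm blk}(t)$ is smallest at $t=t^\circ=(\frac12,\frac12)$. Moreover,

$$\lim_{h\to0}\frac{V_{\rm blk}}{V_{\rm sim}}=\frac{N^{-1}\sum_jd_j^2}{\big(N^{-1}\sum_jd_j^{3/2}\big)^2}. \tag{10}$$

Put $p=k/(k^2-1)$, which lies in $(0,2/3]$. Give weight 1 to $\lfloor pN\rfloor$ edges, and divide the remaining weight equally among the others. As $N\to\infty$, their common weight tends to $(1-p)/(m-p)=k^{-2}$. The right side of (10) then tends to

$$\frac{p+(1-p)/k^2}{\big(p+(1-p)/k\big)^2}=\frac{(k+1)/k^2}{\big((2k+1)/(k(k+1))\big)^2}=C(m).$$

Choosing $N$ large and then $h$ small proves part 1. For $m=2$, take $N=3$ and weights $(1,1,\frac14,\frac14,\frac14,\frac14)$. Then (10) equals $27/25$ exactly.

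For part 2, replace chain 2 by a copy of chain 1. This changes neither $V_{\rm sim}$ nor $V_{\rm blk}$. Every $\kappa\in\mathcal K$ now satisfies $\kappa(1,x)+\kappa(2,x)=\pi(1,x)$. An even division is optimal in each state, so $V^*=V_{\rm blk}$. ∎

## D Proofs: Section 5

**Proof of Theorem 10.** Slowing preserves Definitions 5 and 9 in both directions, so we may assume $q\le1/2$. Couple two copies of the chain, currently at $x$ and $y=x+e_i$, by the following table. Here $j$ ranges over the products other than $i$.

| Copy at $x$ | Copy at $y$ | Probability | New pair |
|---|---|---|---|
| sells $j$ | sells $j$ | $\lambda_j(x)$ | $(x+e_j,\ y+e_j)$ |
| sells $i$ | sells $i$ | $\lambda_i(y)$ | $(y,\ y+e_i)$ |
| sells $i$ | sells $j$ | $\lambda_j(y)-\lambda_j(x)$ | $(y,\ y+e_j)$ |
| sells $i$ | stays | $\Lambda(x)-\Lambda(y)$ | $(y,\ y)$ |
| returns $j$ | returns $j$ | $\tau_j(y)$ | $(x-e_j,\ y-e_j)$ |
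| returns $i$ | returns $i$ | $\tau_i(x)$ | $(x-e_i,\ x)$ |
| returns $j$ | returns $i$ | $\tau_j(x)-\tau_j(y)$ | $(x-e_j,\ x)$ |
| stays | returns $i$ | $T(y)-T(x)$ | $(x,\ x)$ |

The probabilities are nonnegative by (5)–(6), and they sum to $\Lambda(x)+T(y)\le1$. With the remaining probability both copies stay.

Rows two to four sum to $\lambda_i(x)$, and rows six to eight sum to $\tau_i(y)$. The other marginals can be read directly from the table. After the copies meet, let them move together.

Until they meet, the second copy exceeds the first by one unit vector. Their sales counts separate only in row four, which also makes them meet. So at all times the first copy has made either zero or one more sale than the second. Taking expectations and limits gives

$$c:=g(x)-g(x+e_i)\in[0,1].$$

The sale $x\to x+e_i$ has $D=1-c$, and the reverse return has $D=c$. This is condition 1.

In stationarity $\sum_ix_i$ has zero drift, so sales and returns are equally frequent. This is condition 2 with $m=2$. The variance bound follows from Theorem 6. ∎

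**Proof of Theorem 11.** Keep $Z$ from the proof of Theorem 6. By (1) and Theorem 10, the numbers $P(\ell,x,y)D(\ell,x,y)/\alpha(\ell)$ form a probability distribution in $y$. The mean of $D$ under this distribution is $z^2$. Jensen's inequality gives

$$z(\ell,x)\ge\frac1{\alpha(\ell)}\sum_yP(\ell,x,y)D(\ell,x,y)^{3/2}.$$

Draw a sale $(\ell,x,y)$ with probability $t^\circ_\ell\pi(\ell,x)P(\ell,x,y)/\alpha(\ell)$, and let $c=1-D(\ell,x,y)$. By reversibility, the opposite return has the same stationary frequency as this sale, and its value is $c$. Therefore

$$E\{Z^2\}=E\{c^2+(1-c)^2\},\qquad E\{Z\}\ge E\{c^{3/2}+(1-c)^{3/2}\}.$$

Put $v=\sqrt c+\sqrt{1-c}\in[1,\sqrt2]$. The two integrands are, respectively,

$$A(v)=1-\tfrac12(v^2-1)^2,\qquad B(v)=\tfrac12v(3-v^2).$$

Let $v_0=3^{1/4}$. The function $A-\frac43v_0B$ has derivative $2(v^2-1)(v_0-v)$. Its maximum on $[1,\sqrt2]$ is thus attained at $v_0$, where it equals $1-\sqrt3$. It follows that

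$$E\{Z^2\}\le\tfrac43v_0E\{Z\}-(\sqrt3-1)\le\frac{4v_0^2}{9(\sqrt3-1)}(E\{Z\})^2=C_0(E\{Z\})^2.$$

Now (9) gives the bound.

For sharpness, use the construction in part 1 of Theorem 8 with $m=2$, $N=1$ and weights $(c,1-c)$, where $\sqrt c+\sqrt{1-c}=v_0$. Both chains are reversible substitutable marketplaces on $\{0,1\}$. They have $V^*=V_{\rm sim}$, the even split is optimal, and the limit (10) is $A(v_0)/B(v_0)^2=C_0$. ∎

**Proof of Proposition 12.** Slow the chain so that every $\mu_i\le1/(2m)$. Represent the state by counters $u\in\mathbb Z^m$ with $x_i=u_i-u_{i+1}$. A move of station $i$ adds one to $u_i$. For fixed $u_i$, its probability is nondecreasing in the other counters. It is also unchanged when $\mathbf 1=(1,\dots,1)$ is added to $u$.

Drive all copies of the chain with common randomness. At each step, draw a uniform station $i$ and an independent uniform $U\in(0,1)$. Move station $i$ in each copy for which $U\le m\mu_i$.

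This coupling preserves the coordinatewise order $u\le u'$. If $u_i<u_i'$, one move cannot break the order. If $u_i=u_i'$, the upper copy moves whenever the lower one does.

Suppose station $i$ causes the event $x\to y$, and let $u$ represent $x$. Start three copies at $u\le u+e_i\le u+\mathbf 1$. The third copy always equals the first plus $\mathbf 1$. So the last counter of the second copy exceeds that of the first by zero or one at all times. The expectation of this difference tends to

$$I(i=m)+g(y)-g(x)=D(x,y).$$

This proves condition 1. Since the buffers are finite, every station moves at the same long-run rate as station $m$, which proves condition 2. ∎
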